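\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\grid}{\mathcal{G}_T}
\newcommand{\hmin}{h_T^{\min}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\V}{\bm{V}}
\newcommand{\x}{\bm{x}}
\newcommand{\vv}{\bm{v}}
\newcommand{\va}{\bm{a}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vr}{\bm{r}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\Lp}[2]{\|#1\|_{\mathcal{L}^{#2}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{An Elementary Gaussian Approximation for the\\ Multiscale Comparison of Trending Coefficients}
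\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The main theorem of Khismatullina and van der Sluis (2025) states that their multiscale statistic for slope heterogeneity has asymptotically the same null distribution as a Gaussian counterpart. We give a short, self-contained proof that uses no strong approximation, blocking or truncation, and no imported anti-concentration inequality. It requires three moments instead of more than four and covers the whole stated range of bandwidths. The printed statement needs two repairs: a misprinted rate must be corrected, and the dependence conditions must hold jointly across units. We show by counterexamples that it is false without either repair.
\end{abstract}

\section{Introduction}

When regression coefficients in a panel drift over time, one would like to know which units behave differently and during which periods. A multiscale test answers this question by comparing every pair of units on many time intervals at once. Its validity depends on the distribution of the largest of these comparisons, which is unknown. \citet{KS2025}, henceforth KS, construct such a test for panels with common regressors. Their main result, Theorem 4.1, says that this distribution can be approximated by simulating independent standard normal vectors.

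In this paper, we prove that theorem from first principles. The original argument rests on the strong approximation of \citet{KW2020}, which is itself proved by truncation, $m$-dependent approximation, blocking, conditioning and two applications of a multivariate coupling theorem for independent vectors. It also invokes the inequality of \citet{Nazarov2003}. Our argument needs only Taylor's formula, H\"older's inequality, basic facts on martingales and Gaussian integration by parts.

The simplification comes from the bandwidth condition of KS. Let $h$ be the smallest bandwidth. Each observation enters the statistic with a weight of order at most $(Th)^{-1/2}$. For independent data, exchanging the observations one by one for Gaussian vectors therefore costs $T(Th)^{-3/2}=(Th^3)^{-1/2}$, up to logarithms, and KS assume that this quantity vanishes polynomially fast. We show that serial dependence changes only the constant in this calculation. After subtracting a telescoping term, the observations are martingale differences, so the first-order terms of the exchange vanish. The second-order terms are covariances, and resampling a single innovation shows that they are as small as the third-order terms.

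Our work draws on three lines of research. First, the combination of strong approximation and anti-concentration used by KS was developed by \citet{KV2020,KV2022}. We know of no other proof of the theorem of KS.

Second, the exchange argument is due to \citet{Lindeberg1922}; see \citet{Chatterjee2006} for general smooth functions. The martingale decomposition is that of \citet{Gordin1969}, and we estimate it by the projection method of \citet{Wu2005,Wu2007}. \citet{DR2008} combine the ideas of Lindeberg and Gordin for scalar sums. Smooth maxima are central in \citet{CCK2013}, whose Gaussian approximation was extended to time series by \citet{ZW2017} and to martingales by \citet{BO2018}. The closest work in technique is \citet{JPW2026}, who also pass to a martingale, resample single innovations and smooth with exponential variables. They obtain optimal rates for unweighted stationary sums, with moments of logarithmically growing order and a much longer proof.

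Third, we take the idea of proving anti-concentration by Gaussian integration by parts against a smooth maximum from \citet[Lemma 7.3]{JPW2026}. It also appears in \citet{IG2026}. We apply it to the same smoothed statistic as the exchange argument, so no passage to a limit is needed. Thus the individual tools are known, and our contribution is the short route through them.

Sections \ref{sec:model} and \ref{sec:test} recall the model and the test. Section \ref{sec:theory} states the result and explains the two repairs, and Section \ref{sec:conclusion} closes with a comment on the reach of the method. The proofs are in Appendices \ref{sec:proofs} and \ref{sec:additional}.

We use the following notation. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, the maximum norm by $\|\cdot\|_\infty$, and $\Lp{U}{q}=(\ex\|U\|^q)^{1/q}$. The Kolmogorov distance between two random variables is $\kappa(A,B)=\sup_y|\pr(A\le y)-\pr(B\le y)|$. The positive constants $c$ and $C$ do not depend on $T$ and may change between occurrences.

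Given i.i.d.\ innovations $\eta_t$, $t\in\mathbb Z$, put $\F_t=(\ldots,\eta_{t-1},\eta_t)$. If $U$ is a function of the innovations, then $U^{(k)}$ is the same function with $\eta_k$ replaced by an independent copy $\eta_k^*$, and
\[
\Delta_kU=U-U^{(k)},\qquad \Theta_q(U)=\sum_{k\in\mathbb Z}\Lp{\Delta_kU}{q}.
\]
In this notation, the physical dependence measure of \citet{Wu2005} is $\delta_q(g,t)=\Lp{\Delta_0\,g(\F_t)}{q}$.

\section{The model framework}\label{sec:model}

For units $i=1,\ldots,N$ and times $t=1,\ldots,T$, the data satisfy
\[
Y_{it}=\X_t'\bm\beta_i(t/T)+\varepsilon_{it},
\]
with regressors $\X_t\in\reals^D$ shared by all units and unknown functions $\bm\beta_i:[0,1]\to\reals^D$. The numbers $N\ge2$ and $D$ are fixed as $T\to\infty$. We write $\vv_{it}=\X_t\varepsilon_{it}$ and stack these vectors into $\vv_t=(\vv_{1t}',\ldots,\vv_{Nt}')'\in\reals^m$, where $m=ND$. The long-run covariance matrix $\Sig_i$ of $\{\vv_{it}\}$ is estimated by a symmetric matrix $\widehat\Sig_i$.

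\section{Testing procedure}\label{sec:test}

\subsection{The test statistic}

The null hypothesis is $H_0:\bm\beta_1=\cdots=\bm\beta_N$. Let $\grid$ be a nonempty finite set of pairs $(u,h)$ with $[u-h,u+h]\subseteq[0,1]$ and $h\ge\hmin>0$. For a kernel $K$, define the weights $w_t(u,h)=(Th)^{-1/2}K((t/T-u)/h)$. With $\widehat\Sig_{ij}=(\widehat\Sig_i+\widehat\Sig_j)/2$, the local statistics are
\[
\hat S_{ij}(u,h)=\Big\|\widehat\Sig_{ij}^{-1/2}\sum_{t=1}^Tw_t(u,h)\X_t(Y_{it}-Y_{jt})\Big\|_\infty .
\]
KS introduce the sum in this formula as the local design matrix times the difference of two kernel estimators. The design matrix cancels whenever these estimators exist, as noted in their Section 3.3. The multiscale statistic is
\[
\widehat\Psi_T=\max_{i<j}\max_{(u,h)\in\grid}\big\{\hat S_{ij}(u,h)-\lambda(h)\big\},
\qquad \lambda(h)=\sqrt{2\log\{1/(2h)\}}.
\]

\subsection{The critical values}

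Critical values are the quantiles of
\[
\Phi_T=\max_{i<j}\max_{(u,h)\in\grid}\Big\{\Big\|\sum_{t=1}^Tw_t(u,h)(\Z_{it}-\Z_{jt})\Big\|_\infty-\lambda(h)\Big\},
\]
where the $\Z_{it}$ are independent standard normal vectors in $\reals^D$, independent of the data and of the innovations.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

We reserve the labels (A1)--(A13) for the assumptions of KS. Our proof uses only the following conditions.

\begin{enumerate}[label=(B\arabic*),leftmargin=1.2cm]
\item\label{B1} The process $\{\vv_t\}$ has the law of $\{g(\F_t)\}$ for a measurable function $g$. Moreover, $\ex\vv_t=\bm0$, $\ex\|\vv_t\|^3<\infty$ and $\sum_{t\ge1}t\,\delta_3(g,t)<\infty$.
\item\label{B2} $T^{-1}\var(\sum_{t=1}^T\vv_t)\to\bm I_N\otimes\Sig$ for a positive definite matrix $\Sig$.
\item\label{B3} $|\grid|=O(T^\theta)$ for some fixed $\theta$, and $T(\hmin)^3/(\log T)^9\to\infty$.
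\item\label{B4} $K$ is Lipschitz on $\reals$, vanishes outside $[-1,1]$, and $\int K^2>0$.
\item\label{B5} $\|\widehat\Sig_i-\Sig\|=o_p(1/\log T)$ for every $i$.
\end{enumerate}

Theorem 4.1 of KS assumes (A1)--(A13), $\Sig_i=\Sig$ for all $i$, and an estimation error $o_p(\rho_T)$ for $\widehat\Sig_i$ with ``$\rho_T=o(\log T)$''. Taken literally, these hypotheses do not imply its conclusion. We read them as follows.

\begin{enumerate}[label=(R\arabic*),leftmargin=1.2cm]
\item\label{R1} The rate is $\rho_T=o(1/\log T)$.
\item\label{R2} The representations $\vv_{it}=g_i(\ldots,\eta_{i(t-1)},\eta_{it})$ in (A7) hold jointly, at least in law, with vectors $\eta_t=(\eta_{1t},\ldots,\eta_{Nt})$ that are i.i.d.\ across $t$. Moreover, $\vv_{it}$ and $\vv_{js}$ are uncorrelated for $i\ne j$.
\end{enumerate}

Condition \ref{R1} corrects a misprint. The anti-concentration step of KS requires $\rho_T\log T\to0$, and this is the rate assumed in \citet{KV2020}.

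Condition \ref{R2} makes explicit how the units fit together. The proof in KS builds one coupling for each unit and treats the resulting Gaussian sequences as independent. This is legitimate if the processes $\{\vv_{it}\}$ are independent across $i$, and then \ref{R2} holds with independent copies of the $N$ innovation sequences. Condition \ref{R2} also allows the units to share the innovations that drive $\X_t$. Its second part follows from the zero conditional means in (A6) if the independence of the errors in (A5) is understood conditionally on the regressors.

\subsection{Theoretical results}

\begin{theorem}\label{thm:main}
If \ref{B1}--\ref{B5} and $H_0$ hold, then
\begin{equation}\label{eq:claim}
\sup_{y\in\reals}\big|\pr(\widehat\Psi_T\le y)-\pr(\Phi_T\le y)\big|=o(1).
\end{equation}
\end{theorem}

The assumptions of KS are stronger than ours, so their theorem is a special case.

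\begin{corollary}[Theorem 4.1 of KS]\label{cor:KS}
Under the hypotheses of Theorem 4.1 of KS, read according to \ref{R1} and \ref{R2}, statement \eqref{eq:claim} holds.
\end{corollary}

The last result shows that the two repairs are forced by the statement and not by our method. It plays no part in the proof of Theorem \ref{thm:main}.

\begin{prop}\label{prop:necessary}
Corollary \ref{cor:KS} becomes false if \ref{R1} is replaced by the printed rate, or if either part of \ref{R2} is omitted. Theorem \ref{thm:main} becomes false if $o_p$ is replaced by $O_p$ in \ref{B5}.
\end{prop}

\section{Conclusion}\label{sec:conclusion}

In the bandwidth range of KS, the Gaussian calibration of the multiscale test follows from exchanging one observation at a time. The argument does not reach bandwidths of order $T^{-1/3}$ or smaller. These are excluded by KS as well, but strong approximation can handle them in related models \citep{KV2020}. To treat them by the present method, one would have to exploit the fact that each observation affects only the intervals that contain it.

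\appendix

\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Theorem \ref{thm:main}}

The argument has four steps. The three propositions used along the way are proved in Appendix \ref{sec:additional}. Throughout, $T$ is large. Only the law of $\{\vv_t\}$ matters until the last paragraph of Step 4, so until then we take $\vv_t=g(\F_t)$.

Write points of $\reals^{mT}$ as $\x=(\x_1,\ldots,\x_T)$, where $\x_t\in\reals^m$ stacks $\x_{1t},\ldots,\x_{Nt}\in\reals^D$. Consider the vectors $\sum_tw_t(u,h)(\x_{it}-\x_{jt})$ for $i<j$ and $(u,h)\in\grid$. List all their coordinates, with both signs, as linear forms $\va_1'\x,\ldots,\va_p'\x$, and let $\lambda_l$ be the value of $\lambda(h)$ that belongs to $\va_l$. Define
\[
M(\x)=\max_{l\le p}(\va_l'\x-\lambda_l),\qquad R(\x)=\max_{l\le p}\va_l'\x=\max_{l\le p}|\va_l'\x|,
\]
so that $\Phi_T=M(\Z)$. By \ref{B3}, $\log p\le C\log T$ and $0\le\lambda_l\le C\sqrt{\log T}$. With $\tau=(T\hmin)^{-1/2}$, we have, uniformly over the grid,
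\begin{equation}\label{eq:weights}
\|\va_l\|_\infty\le C\tau,\qquad c\le\|\va_l\|^2\le C,\qquad \sum_{t=0}^T|w_{t+1}-w_t|\le C\tau .
\end{equation}
Indeed, by \ref{B4}, $K$ is bounded, the Riemann sum $\|\va_l\|^2=2\sum_tw_t^2$ equals $2\int K^2+O(1/(Th))$, and the last sum has $O(Th)$ nonzero terms of size $O((Th)^{-3/2})$. Jensen's inequality gives $e^{s\ex R(\Z)}\le\sum_l\ex e^{s\va_l'\Z}\le pe^{Cs^2}$ for $s>0$. Taking $s=\sqrt{\log T}$, we get
\begin{equation}\label{eq:gaussmax}
\ex R(\Z)\le C\sqrt{\log T}.
\end{equation}
Finally, put $\V_t=(\bm I_N\otimes\Sig^{-1/2})\vv_t$ and $\epsilon_T=(\log T)^{-1/2}$.

\subsubsection*{Step 1}

We replace $\V$ by martingale differences.

\begin{prop}\label{prop:martingale}
We can write $\V_t=\vd_t+\vr_{t-1}-\vr_t$, where $\vd_t$ and $\vr_t$ are time-invariant functions of $\F_t$ with finite third moments, and
\[
\ex[\vd_t\mid\F_{t-1}]=\bm0,\qquad \ex[\vd_t\vd_t']=\bm I_m,\qquad \Theta_3(\vd_0)<\infty .
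\]
\end{prop}

Since $w_0=w_{T+1}=0$, we have $\sum_{t=1}^Tw_t(\V_t-\vd_t)=\sum_{t=0}^T(w_{t+1}-w_t)\vr_t$. Moreover, $\ex\max_{0\le t\le T}\|\vr_t\|^3\le(T+1)\ex\|\vr_0\|^3$. Hence \eqref{eq:weights} yields
\begin{equation}\label{eq:remainder}
|M(\V)-M(\vd)|\le R(\V-\vd)\le C\tau\max_{0\le t\le T}\|\vr_t\|=O_p(\tau T^{1/3})=o_p(\epsilon_T),
\end{equation}
because $\tau T^{1/3}=\{T(\hmin)^3\}^{-1/6}=o((\log T)^{-3/2})$ by \ref{B3}.

\subsubsection*{Step 2}

We smooth the maximum. By the last estimate, we can choose $b=b_T$ such that
\[
b/(\log T)^{3/2}\to\infty\qquad\text{and}\qquad T(b\tau)^3\to0 .
\]
Let $\zeta$ be a standard exponential variable, independent of everything else, and set
\[
\Mt(\x)=\frac1b\log\sum_{l=1}^pe^{b(\va_l'\x-\lambda_l)}-\frac{\log\zeta}{b}.
\]
The sum lies between its largest term and $p$ times that term. Therefore
\begin{equation}\label{eq:smoothing}
\sup_{\x}|\Mt(\x)-M(\x)|\le(\log p+|\log\zeta|)/b=o_p(\epsilon_T).
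\end{equation}
Since $\pr(\zeta\ge s)=e^{-s}$, the distribution function of $\Mt(\x)$ is explicit:
\begin{equation}\label{eq:cdf}
\pr(\Mt(\x)\le y)=e^{-Q_y(\x)},\qquad\text{where}\quad Q_y(\x)=\sum_{l=1}^pe^{b(\va_l'\x-\lambda_l-y)}.
\end{equation}

\begin{prop}\label{prop:density}
The variable $\Mt(\Z)$ has a density bounded by $C/\epsilon_T$.
\end{prop}

\subsubsection*{Step 3}

We exchange the martingale differences for Gaussian vectors.

\begin{prop}\label{prop:exchange}
Let $f:\reals^{mT}\to\reals$ have bounded continuous partial derivatives up to order three, and let those of order three be bounded by $L$. Then $|\ex f(\vd)-\ex f(\Z)|\le CTL$, where $C$ does not depend on $f$.
\end{prop}

We apply this to $f=e^{-Q_y}$. By \eqref{eq:weights}, each partial derivative of $Q_y$ of order $k$ is at most $(Cb\tau)^kQ_y$ in absolute value. For $k=1,2,3$, each partial derivative of $f$ of order $k$ is thus bounded by
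\[
(Cb\tau)^k(Q_y+3Q_y^2+Q_y^3)e^{-Q_y}\le C(b\tau)^k,
\]
uniformly in $\x$ and $y$. In view of \eqref{eq:cdf}, we obtain
\begin{equation}\label{eq:comparison}
\kappa\big(\Mt(\vd),\Mt(\Z)\big)\le CT(b\tau)^3\to0 .
\end{equation}

\subsubsection*{Step 4}

We collect the errors. Let $A$ and $B$ be random variables and $s>0$. On the event $|A-B|\le s\epsilon_T$, the inequality $B\le y-s\epsilon_T$ implies $A\le y$, which implies $B\le y+s\epsilon_T$. By Proposition \ref{prop:density}, it follows that
\[
\kappa(A,\Mt(\Z))\le\kappa(B,\Mt(\Z))+\pr(|A-B|>s\epsilon_T)+Cs .
\]
Letting $T\to\infty$ and then $s\to0$, we see that the property
\begin{equation}\label{eq:property}
\kappa(A_T,\Mt(\Z))\to0
\end{equation}
is preserved when $A_T$ is changed by $o_p(\epsilon_T)$. It holds trivially for $\Mt(\Z)$, and for $\Mt(\vd)$ by \eqref{eq:comparison}. By \eqref{eq:smoothing} and \eqref{eq:remainder}, it therefore holds for $\Phi_T=M(\Z)$ and for $M(\V)$. In particular, $\kappa(M(\V),\Phi_T)\to0$. As $\Phi_T\le R(\Z)$ and $0\le R(\V)\le M(\V)+C\sqrt{\log T}$, we conclude from \eqref{eq:gaussmax} that $R(\V)=O_p(\sqrt{\log T})$.

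It remains to account for the estimation of $\Sig$. Under $H_0$, we have $\X_t(Y_{it}-Y_{jt})=\Sig^{1/2}(\V_{it}-\V_{jt})$. By \ref{B5}, all $\widehat\Sig_{ij}$ are positive definite with probability tending to one. The inverse square root is smooth near $\Sig$, so on this event
\[
|\widehat\Psi_T-M(\V)|\le C\max_{i<j}\big\|\widehat\Sig_{ij}^{-1/2}\Sig^{1/2}-\bm I_D\big\|\,R(\V)
=o_p(1/\log T)\,O_p(\sqrt{\log T})=o_p(\epsilon_T).
\]
Thus \eqref{eq:property} holds for both $\widehat\Psi_T$ and $\Phi_T$, which proves \eqref{eq:claim}. \qed

\subsection*{Proof of Corollary \ref{cor:KS}}

Assumptions (A6) and (A8) give $\ex\vv_t=\bm0$ and a finite moment of some order $q>4$. Assumption (A9) gives $\sum_{s\ge t}\delta_q(g_i,s)=O(t^{-\xi})$ with $\xi$ above the threshold $\xi_0$ of \citet{KW2020}. For $q>4$,
\[
\xi_0=\frac{q^2-4+(q-2)\sqrt{q^2+20q+4}}{8q}>\frac{(q-2)(q+12)}{8q}>1 .
\]
By \ref{R2}, the stacked process has a representation $g$ with $\delta_3(g,s)\le\sum_i\delta_q(g_i,s)$. Hence $\sum_{s\ge1}s\,\delta_3(g,s)=\sum_{t\ge1}\sum_{s\ge t}\delta_3(g,s)<\infty$, which proves \ref{B1}. In \ref{B2}, the off-diagonal blocks vanish by \ref{R2}, and the diagonal blocks converge to $\Sig_i=\Sig$, which is positive definite by the eigenvalue bound (A10). Assumption (A12) states that $|\grid|=O(T^\theta)$ and $T(\hmin)^3/T^{2/q}\to\infty$, which implies \ref{B3}. Finally, \ref{B4} is contained in (A13), and \ref{B5} follows from \ref{R1}. Theorem \ref{thm:main} applies. \qed

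\section{Additional proofs}\label{sec:additional}

Let $P_kU=\ex[U\mid\F_k]-\ex[U\mid\F_{k-1}]$. If $U\in\mathcal L^q$, $q\ge1$, is a function of $\F_t$, then
\begin{equation}\label{eq:projection}
U-\ex U=\sum_{k\le t}P_kU\quad\text{in }\mathcal L^q,\qquad \Lp{P_kU}{q}\le\Lp{\Delta_kU}{q}.
\end{equation}
The expansion follows from backward martingale convergence and Kolmogorov's zero-one law. The inequality holds because $P_kU=\ex[\Delta_kU\mid\F_k]$.

\begin{proof}[Proof of Proposition \ref{prop:martingale}]
For $k\le t$ and $j\ge1$, we have $\Delta_k\ex[\V_{t+j}\mid\F_t]=\ex[\Delta_k\V_{t+j}\mid\F_t,\eta_k^*]$, whose $\mathcal L^3$-norm is at most $C\delta_3(g,t+j-k)$. Consequently,
\[
\sum_{j\ge1}\Theta_3\big(\ex[\V_{t+j}\mid\F_t]\big)\le C\sum_{j\ge1}\sum_{s\ge j}\delta_3(g,s)<\infty
\]
by \ref{B1}. For centered $U$, \eqref{eq:projection} gives $\Lp{U}{3}\le\Theta_3(U)$. So the series $\vr_t=\sum_{j\ge1}\ex[\V_{t+j}\mid\F_t]$ converges in $\mathcal L^3$, and $\Theta_3(\vr_t)<\infty$.

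Put $\vd_t=\V_t+\vr_t-\vr_{t-1}$. Then $\Theta_3(\vd_0)\le\Theta_3(\V_0)+2\Theta_3(\vr_0)<\infty$. The $\vd_t$ are martingale differences because $\ex[\V_t+\vr_t\mid\F_{t-1}]=\vr_{t-1}$. Hence $\ex[\vd_0\vd_0']=T^{-1}\var(\sum_{t=1}^T\vd_t)$ for every $T$. The right-hand side tends to $\bm I_m$ by \ref{B2}, since $\sum_{t=1}^T(\vd_t-\V_t)=\vr_T-\vr_0$ is bounded in $\mathcal L^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:density}]
Fix $y$ and write $Q=Q_y$. Differentiating \eqref{eq:cdf} in $y$ shows that the density at $y$ equals $b\,\ex[Q(\Z)e^{-Q(\Z)}]$. Introduce the probability weights $\pi_l(\x)=e^{b(\va_l'\x-\lambda_l-y)}/Q(\x)$ and the average $\bar\va=\sum_l\pi_l\va_l$. Then $\nabla Q=bQ\bar\va$ and $\nabla\pi_l=b\pi_l(\va_l-\bar\va)$. The vector field $\bm G=(1-e^{-Q})\bar\va$ is bounded, has bounded derivatives, and satisfies
\begin{align*}
\operatorname{div}\bm G
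&=bQe^{-Q}\|\bar\va\|^2+b(1-e^{-Q})\Big(\sum_l\pi_l\|\va_l\|^2-\|\bar\va\|^2\Big)\\
&\ge bQe^{-Q}\sum_l\pi_l\|\va_l\|^2\ \ge\ c\,bQe^{-Q}.
\end{align*}
Here we used that the term in large parentheses is nonnegative, that $1-e^{-Q}\ge Qe^{-Q}$, and \eqref{eq:weights}. Gaussian integration by parts and \eqref{eq:gaussmax} now give
\[
c\,b\,\ex[Q(\Z)e^{-Q(\Z)}]\le\ex\operatorname{div}\bm G(\Z)=\ex[\Z'\bm G(\Z)]\le\ex R(\Z)\le C/\epsilon_T. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exchange}]
The difference $f(\vd)-f(\Z)$ is the sum over $t=1,\ldots,T$ of
\[
f(\vd_1,\ldots,\vd_{t-1},\vd_t,\Z_{t+1},\ldots,\Z_T)-f(\vd_1,\ldots,\vd_{t-1},\Z_t,\Z_{t+1},\ldots,\Z_T).
\]
It suffices to bound the expectation of each summand by $CL$ in absolute value. Expand both terms to second order around $\bm W=(\vd_1,\ldots,\vd_{t-1},\bm0,\Z_{t+1},\ldots,\Z_T)$. The remainders contribute at most $CL(\ex\|\vd_t\|^3+\ex\|\Z_t\|^3)\le CL$. The linear terms have mean zero, because $\ex[\vd_t\mid\F_{t-1},\Z]=\bm0$ and $\Z_t$ is independent of $\bm W$. Since $\ex[\Z_t\Z_t']=\ex[\vd_t\vd_t']$, the quadratic terms contribute
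\[
\frac12\sum_{\mu,\nu=1}^m\ex\big[H_{\mu\nu}(U_{\mu\nu}-\ex U_{\mu\nu})\big],
\qquad H_{\mu\nu}=\frac{\partial^2f}{\partial x_{t,\mu}\,\partial x_{t,\nu}}(\bm W),\quad U_{\mu\nu}=d_{t,\mu}d_{t,\nu}.
\]

Fix $\mu$ and $\nu$, drop these indices, and condition on $\Z$. Then $H$ is a bounded function of $\F_{t-1}$, and it is $L$-Lipschitz in each coordinate of $\vd_1,\ldots,\vd_{t-1}$. As $\Lp{\Delta_k\vd_s}{3}$ depends only on $s-k$, we have for every $k$
\[
\Lp{\Delta_kH}{3}\le\sqrt m\,L\sum_{s=1}^{t-1}\Lp{\Delta_k\vd_s}{3}\le\sqrt m\,L\,\Theta_3(\vd_0)\le CL .
\]
Further, $\Delta_kU=d_{t,\mu}\Delta_kd_{t,\nu}+d_{t,\nu}^{(k)}\Delta_kd_{t,\mu}$, so that $\Theta_{3/2}(U)\le2\Lp{\vd_0}{3}\Theta_3(\vd_0)\le C$. By \eqref{eq:projection}, the identity $\ex[H\,P_kU]=\ex[P_kH\,P_kU]$ and H\"older's inequality,
\[
|\cov(H,U)|=\Big|\sum_{k\le t}\ex[P_kH\,P_kU]\Big|\le\sup_k\Lp{\Delta_kH}{3}\;\Theta_{3/2}(U)\le CL .
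\]
This bound does not depend on the value of $\Z$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
Let $N=2$, $D=1$ and $\beta_1=\beta_2=0$, and take any grid and kernel allowed by (A12) and (A13). In the examples below, the error processes are independent across units. Given the regressors, each has mean zero, variance one and the same covariance between any two distinct times. For each $i$, the pairs $(v_{it},X_t^2)$ are i.i.d.\ across $t$, have all moments, and satisfy $\var(v_{it})>0$. The probability that some local design matrix vanishes is at most $|\grid|2^{-cT\hmin}\to0$. So (A1)--(A13) hold.

\emph{The printed rate.} Let $X_t=1$, let the $\varepsilon_{it}$ be independent standard normal, and put $\widehat\Sigma_i=1/T$. Then \ref{R2} holds, and the estimation error is $o(\rho_T)$ for $\rho_T=\sqrt{\log T}=o(\log T)$. However, $\widehat\Psi_T\ge\sqrt T\,|\va_1'\V|-\lambda_1$, where $\va_1'\V$ is normal with variance at least $c$. Since $\Phi_T=O_p(\sqrt{\log T})$, we get $\kappa(\widehat\Psi_T,\Phi_T)\to1$.

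\emph{No joint representation.} Let $\omega_1,\omega_2$ and the $X_t$ be independent uniform signs, and put $\varepsilon_{it}=\omega_i$ and $\widehat\Sigma_i=\Sigma=1$. The processes $\{v_{1t}\}$ and $\{v_{2t}\}$ are uncorrelated, but they coincide with probability $1/2$. In that case $\widehat\Psi_T=-\min_l\lambda_l$, a value that $\Phi_T$ exceeds almost surely. Hence $\kappa(\widehat\Psi_T,\Phi_T)\ge1/2$.

\emph{Correlation across units.} Let the $\varepsilon_{it}$ be independent uniform signs, and put $X_t=(1+\varepsilon_{1t}\varepsilon_{2t})/2$ and $\widehat\Sigma_i=\Sigma=1/2$. Each error process on its own is independent of the regressors, and the first part of \ref{R2} holds with $\eta_{it}=v_{it}$. But $v_{1t}=v_{2t}$ for all $t$, so the previous argument gives $\kappa(\widehat\Psi_T,\Phi_T)=1$.

\emph{Sharpness of \ref{B5}.} Take the data of the first example, $h=\lfloor T^{5/6}\rfloor/T$, and the grid of points $((2k-1)h,h)$ with $1\le k\le n=\lfloor1/(2h)\rfloor$. The windows do not overlap, so $\Phi_T+\lambda(h)=\sigma_T\max_{k\le n}|G_k|$ for some $\sigma_T>0$ and independent standard normal $G_k$. Put $\gamma=1+1/\log n$ and $\widehat\Sigma_i=\gamma^2=1+O(1/\log T)$. Then $\widehat\Psi_T+\lambda(h)$ has the law of $(\Phi_T+\lambda(h))/\gamma$. Choose $z_n$ with $\pr(|G_1|>z_n)=1/n$. The normal tail asymptotics give $z_n^2\sim2\log n$ and $n\,\pr(|G_1|>\gamma z_n)\to e^{-2}$. At $y=\sigma_Tz_n-\lambda(h)$, we therefore have $\pr(\Phi_T\le y)\to e^{-1}$, whereas $\pr(\widehat\Psi_T\le y)\to\exp(-e^{-2})$.
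\end{proof}

\end{document}
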